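# A Short Proof of the Bounds for Nonlinear Acceleration of Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized nonlinear acceleration estimates the limit of an iterative method by combining its iterates, with weights given by a penalized least-squares problem. Scieur, d'Aspremont and Bach bounded its error under arbitrary perturbations, and in expectation under biased noise. We derive both bounds from one chain of inequalities between two norms. The proof needs no optimality conditions, no matrix inverse and no sensitivity analysis of the weights. It gives sharper bounds, with explicit constants.

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
with $f$ smooth and strongly convex, and a first-order method that only sees noisy gradients of $f$. Regularized nonlinear acceleration (RNA), a variant of the method of Anderson [1965] due to Scieur et al. [2016], returns an affine combination of the iterates of this method. The main results of Scieur et al. [2017] bound the distance from that combination to the optimum. Their Theorem 3.5 treats arbitrary perturbations, and their Proposition 5.2 treats stochastic ones.

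Both proofs introduce the weights that RNA would compute on a noiseless linear model, and split the error into three terms. These are controlled by estimates from Scieur et al. [2016], which use a closed form for the weights and the inverse of a perturbed KKT system. Two of the terms are then merged by maximizing over the unknown norm of the noiseless weights.

The simplest later analysis that we know is that of Scieur et al. [2018, Theorem 3.2]. See also Bollapragada et al. [2018], Barré et al. [2020, Proposition 2.2] and the survey of d'Aspremont et al. [2021]. It replaces the penalty by a constraint on the norm of the weights, and compares objective values instead of minimizers. It proves a different statement, however. The constraint radius that reproduces RNA depends on the observed iterates, hence on the noise. Moreover, the bound is on a residual, and converting it to a distance multiplies every noise term by the condition number. The noise terms of Scieur et al. [2017] carry no such factor.

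We also compare objective values, but we keep the penalty and prove the original bounds. The square roots $N$ and $\tilde N$ of the noiseless and noisy objectives are norms, equal up to a factor $\rho$. With the notation of Sections 2 and 3, the argument is
$$K\|X\tilde c\|\le N(\tilde c)\le\rho\,\tilde N(\tilde c)\le\rho\,\tilde N(p)\le\rho^2N(p),$$
where $\tilde c$ is the computed vector of weights, $X\tilde c$ is its error on the linear model, and $p$ is a regularized Chebyshev polynomial. This line replaces the noiseless weights, the KKT analysis and the final maximization.

That the minimizer of a norm nearly minimizes any equivalent norm is the idea of Céa's lemma [Céa, 1964]. It is also used in approximate ridge regression, for example by Musco and Woodruff [2017, Lemma 26]. What we add is the first inequality of the chain, in which the residual and the penalty *both* control the error. This is what allows such a crude comparison to give the full result.

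Section 2 describes the algorithm and Section 3 proves the deterministic bound. Section 4 introduces the noise model and Section 5 proves the stochastic bound. The Appendix explains a few corrections that the printed statements require.

## 2. The Extrapolation Algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We fix $k\ge0$ and write $n=k+1$.

> **Algorithm 1 (RNA)** [Scieur et al., 2016]
>
> **Input:** points $\tilde x_0,\dots,\tilde x_{k+1}\in\mathbb R^d$ and $\lambda>0$.
>
> 1. Form $\tilde R=[\tilde x_1-\tilde x_0,\ \dots,\ \tilde x_{k+1}-\tilde x_k]$.
> 2. Let $\tilde c\in\mathbb R^n$ minimize $\|\tilde Rc\|^2+\lambda\|c\|^2$ subject to $\mathbf 1^Tc=1$.
>
> **Output:** $\hat x=\sum_{i=0}^k\tilde c_i\tilde x_i$.

The input is compared with the linear model
$$x_{t+1}-x^*=G(x_t-x^*),\qquad x_0=\tilde x_0,\tag{1}$$
where $G$ is symmetric, $0\preceq G\preceq(1-\kappa)I$ and $0<\kappa<1$. For gradient descent with step $1/L$ on an $L$-smooth, $\mu$-strongly convex function, one takes $G=I-\nabla^2f(x^*)/L$ and $\kappa=\mu/L$. We assume $D=\|x_0-x^*\|>0$ and set $\bar\lambda=\lambda/D^2$.

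With columns indexed by $i=0,\dots,k$, define
$$X=[x_i-x^*],\qquad R=[x_{i+1}-x_i],\qquad\mathcal E=[x_i-\tilde x_i],$$
and let $P=R^TR-\tilde R^T\tilde R$. We identify $c\in\mathbb R^n$ with the polynomial $c(z)=\sum_ic_iz^i$. Then (1) gives
$$Xc=c(G)(x_0-x^*),\qquad R=(G-I)X,\qquad 0<\|X\|^2\le nD^2.\tag{2}$$

The rate is expressed through the regularized Chebyshev value
$$S=S_\kappa(k,\bar\lambda)=\min_{c(1)=1}\Big(\max_{z\in[0,1-\kappa]}c(z)^2+\bar\lambda\|c\|^2\Big)^{1/2},\tag{3}$$
and $p$ denotes a minimizer. This is the definition of Scieur et al. [2016, Definition 3.3]. The square root is missing where Scieur et al. [2017] recall it, and the Appendix shows that their bounds need it.

## 3. Convergence under Arbitrary Perturbations

In this section the points $\tilde x_1,\dots,\tilde x_{k+1}$ are arbitrary. Consider the two norms
$$N(c)=\sqrt{\|Rc\|^2+\lambda\|c\|^2},\qquad\tilde N(c)=\sqrt{\|\tilde Rc\|^2+\lambda\|c\|^2}.$$
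Their common penalty makes them equivalent.

**Proposition 3.1 (Stability).** *We have $N\le\rho\tilde N$ and $\tilde N\le\rho N$, where*
$$\rho=\min\Bigg\{\sqrt{1+\frac{\|P\|}{\lambda}},\ \ 1+\frac{\|\tilde R-R\|}{\sqrt\lambda}\Bigg\}.$$

*Proof.* Both $N(c)$ and $\tilde N(c)$ are at least $\sqrt\lambda\|c\|$. The first value therefore follows from $|N(c)^2-\tilde N(c)^2|=|c^TPc|\le\|P\|\|c\|^2$. The second follows from $|N(c)-\tilde N(c)|\le\|\tilde R-R\|\|c\|$, which is the triangle inequality for the vectors $(Rc,\sqrt\lambda c)$ and $(\tilde Rc,\sqrt\lambda c)$. ∎

The first value is enough for the original bounds. The second only serves to improve them. We next relate $N$ to the error of the linear model.

**Proposition 3.2 (Acceleration).** *Let $K=\sqrt{\kappa^2+\lambda/\|X\|^2}$. Then $K\|Xc\|\le N(c)$ for all $c$, and $N(p)\le DS$.*

*Proof.* Since $\kappa I\preceq I-G\preceq I$, (2) gives $\kappa\|Xc\|\le\|Rc\|\le\|Xc\|$. The left inequality and $\|c\|\ge\|Xc\|/\|X\|$ prove the first claim. The right inequality gives $\|Rp\|\le\|p(G)\|D\le D\max_{[0,1-\kappa]}|p|$, which proves the second. ∎

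We can now prove the main bound.

**Theorem 3.3.** *For every $\lambda>0$, the output of Algorithm 1 satisfies*
$$\|\hat x-x^*\|\le\frac{\rho^2}{K}\,DS+\frac{\|\mathcal E\|}{\sqrt{k+1}}\sqrt{1+\frac{\|\tilde R\|^2}{\lambda}}.\tag{4}$$
*In particular,*
$$\|\hat x-x^*\|\le DS\sqrt{\frac1{\kappa^2}+\frac{\|X\|^2\|P\|^2}{\lambda^3}}+\frac{\|\mathcal E\|}{\sqrt{k+1}}\sqrt{1+\frac{\|\tilde R\|^2}{\lambda}}.\tag{5}$$

*Proof.* The weights sum to one, so $\hat x-x^*=X\tilde c-\mathcal E\tilde c$. They minimize $\tilde N$ among all vectors that sum to one. Comparing them with $p$, and then with the uniform weights, gives
$$K\|X\tilde c\|\le N(\tilde c)\le\rho\tilde N(\tilde c)\le\rho\tilde N(p)\le\rho^2N(p)\le\rho^2DS,\tag{6}$$
$$\lambda\|\tilde c\|^2\le\tilde N(\tilde c)^2\le\tilde N(\mathbf 1/n)^2\le(\|\tilde R\|^2+\lambda)/n.\tag{7}$$
This proves (4). For any $a\ge0$, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives
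$$1+\frac a\lambda=\kappa\cdot\frac1\kappa+\frac{\sqrt\lambda}{\|X\|}\cdot\frac{\|X\|a}{\lambda^{3/2}}\le K\sqrt{\frac1{\kappa^2}+\frac{\|X\|^2a^2}{\lambda^3}}.\tag{8}$$
Since $\rho^2\le1+\|P\|/\lambda$, taking $a=\|P\|$ proves (5). ∎

Inequality (5) is Theorem 3.5 of Scieur et al. [2017]. Their factor $O(\|x_0-x^*\|^2)$ appears here as $\|X\|^2\le(k+1)D^2$.

To obtain an asymptotic rate, we bound $S$ in the classical way [Golub and Varga, 1961]. Put
$$\beta=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},\qquad\gamma_k=\frac{2}{\beta^k+\beta^{-k}}.$$
The Chebyshev polynomial $T_k$ satisfies $|T_k|\le1$ on $[-1,1]$ and $T_k\big(\frac{\beta+\beta^{-1}}2\big)=1/\gamma_k$. Since $\frac{\beta+\beta^{-1}}2=\frac{1+\kappa}{1-\kappa}$, the polynomial $q(z)=\gamma_kT_k\big(\frac{2z}{1-\kappa}-1\big)$ has $q(1)=1$. Using it in (3) gives
$$S^2\le\gamma_k^2+\bar\lambda\|q\|^2.\tag{9}$$

**Proposition 3.4.** *Fix $k$ and $\kappa$. Suppose that $\|\tilde R\|=O(D)$, $\|\mathcal E\|=O(D^2)$ and $\|P\|=O(D^3)$ as $D\to0$. If $\lambda=\Theta(D^s)$ with $2<s<3$, then*
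$$\limsup_{D\to0}\frac{\|\hat x-x^*\|}{D}\le\frac{\gamma_k}{\kappa}\le\frac1\kappa\Big(\frac{1-\kappa}{1+\kappa}\Big)^k.$$
*If also $\|\tilde R-R\|=O(D^2)$, the same holds for $2<s<4$.*

*Proof.* In both cases $\bar\lambda\to0$ and $\rho\to1$. The last term of (4) is $O(D^{3-s/2})=o(D)$. The first inequality follows from (4), (9) and $K\ge\kappa$. The second follows from the convexity of $z\mapsto z^k$ for $z>0$. ∎

The proof of Proposition 3.6 in Scieur et al. [2017] covers $2<s<8/3$. The wider range $2<s<4$ was already stated, in another normalization, by Scieur et al. [2018, Proposition 4.3].

## 4. Noisy Updates

We now use the stochastic model of Scieur et al. [2017]. From a fixed point $\tilde x_0$, the iterates follow
$$\tilde x_{t+1}-x^*=G(\tilde x_t-x^*)+\varepsilon_{t+1},\tag{10}$$
where $\|\mathbb E\varepsilon_t\|\le\nu$ and $\operatorname{Cov}(\varepsilon_t)\preceq(\sigma^2/d)I$. The vectors $\varepsilon_t$ may depend on each other and on the iterates, so they can include the Taylor remainder of a nonlinear update. No moment beyond the second is assumed.

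The relative noise level is $\tau=(\nu+\sigma)/D$, and we abbreviate $\eta=n\tau$. For a random vector or matrix $Y$, write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The assumptions give
$$\|\varepsilon_t\|_{L^2}\le\sqrt{\nu^2+\sigma^2}\le\tau D.$$

## 5. Convergence under Stochastic Perturbations

Bound (4) holds for every realization of the noise, and $X$, $K$ and $S$ are deterministic. It remains to take expectations.

**Proposition 5.1.** *Under (10),*
$$\|\mathcal E\|_{L^2},\ \|\tilde R-R\|_{L^2}\le\sqrt n\,\eta D,\qquad\|\tilde R\|_{L^2}\le\sqrt n\,(1+\eta)D,\qquad\mathbb E\|P\|\le n\eta(2+\eta)D^2.$$

*Proof.* The differences $e_t=\tilde x_t-x_t$ satisfy $e_0=0$ and $e_{t+1}=Ge_t+\varepsilon_{t+1}$. Both $G$ and $G-I$ have norm at most one, so
$$\|e_t\|_{L^2}\le t\tau D,\qquad\|e_{t+1}-e_t\|_{L^2}\le(t+1)\tau D.$$
For $0\le t\le k$, these vectors are the columns of $-\mathcal E$ and $\tilde R-R$. Bounding operator norms by Frobenius norms gives the first two estimates. The third follows from $\|R\|\le\|X\|\le\sqrt nD$. For the last, apply Cauchy–Schwarz to $P=R^T(R-\tilde R)+(R-\tilde R)^T\tilde R$. ∎

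**Theorem 5.2.** *Under (10), for every $\lambda>0$,*
$$\frac{\mathbb E\|\hat x-x^*\|}{D}\le S\sqrt{\frac1{\kappa^2}+\frac{n^3\eta^2(2+\eta)^2}{\bar\lambda^3}}+\eta\sqrt{1+\frac{n(1+\eta)^2}{\bar\lambda}}.\tag{11}$$
*The first term on the right can also be replaced by*
$$\frac{S}{\sqrt{\kappa^2+\bar\lambda/n}}\Big(1+\eta\sqrt{n/\bar\lambda}\Big)^2.\tag{12}$$

*Proof.* Taking expectations in (4) and applying Cauchy–Schwarz to the last term gives
$$\mathbb E\|\hat x-x^*\|\le\frac{\mathbb E[\rho^2]}{K}DS+\frac{\|\mathcal E\|_{L^2}}{\sqrt n}\sqrt{1+\frac{\|\tilde R\|_{L^2}^2}{\lambda}}.$$
For (11), use $\mathbb E[\rho^2]\le1+\mathbb E\|P\|/\lambda$ and (8) with $a=\mathbb E\|P\|$. For (12), use $\mathbb E[\rho^2]\le(1+\|\tilde R-R\|_{L^2}/\sqrt\lambda)^2$. In both cases, insert Proposition 5.1 and $\|X\|^2\le nD^2$. ∎

Since $\eta=(k+1)\tau$, bound (11) reads
$$\frac{\mathbb E\|\hat x-x^*\|}{\|x_0-x^*\|}\le S_\kappa(k,\bar\lambda)\sqrt{\frac1{\kappa^2}+\frac{O(\tau^2(1+\tau)^2)}{\bar\lambda^3}}+O\Bigg(\sqrt{\tau^2+\frac{\tau^2(1+\tau^2)}{\bar\lambda}}\Bigg).$$
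This is Proposition 5.2 of Scieur et al. [2017], for all $\tau$ and $\bar\lambda$, with constants that depend on $k$ alone. The alternative (12) extends the range $0<s<2/3$ of their Proposition 5.3.

**Proposition 5.3.** *Fix $k$ and $\kappa$. If $\bar\lambda=\Theta(\tau^s)$ with $0<s<2$, then*
$$\limsup_{\tau\to0}\frac{\mathbb E\|\hat x-x^*\|}{D}\le\frac{\gamma_k}{\kappa}\le\frac2\kappa\Big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\Big)^k.$$
*If instead the process is fixed and $\lambda\to\infty$, then $\hat x$ converges in mean to $\bar x=\frac1n\sum_{i=0}^k\tilde x_i$.*

*Proof.* In the first case $\bar\lambda\to0$ and $\eta^2/\bar\lambda\to0$. The last term of (11) tends to zero, and by (9) the upper limit of (12) is at most $\gamma_k/\kappa$.

In the second case, (7) gives $\|\tilde c-\mathbf 1/n\|^2=\|\tilde c\|^2-1/n\le\|\tilde R\|^2/(n\lambda)$. Since $\hat x-\bar x=(X-\mathcal E)(\tilde c-\mathbf 1/n)$,
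$$\mathbb E\|\hat x-\bar x\|\le\frac{\|X-\mathcal E\|_{L^2}\|\tilde R\|_{L^2}}{\sqrt{n\lambda}}\longrightarrow0.\qquad∎$$

## Appendix. Corrections to the Printed Statements

The left-hand sides of Theorem 3.5 and Proposition 3.6 in Scieur et al. [2017] omit the term $-x^*$, which we have restored. Three further corrections are forced by a single noiseless example. Take
$$k=1,\qquad\kappa=\tfrac9{16},\qquad G=\operatorname{diag}\big(0,\tfrac7{16}\big),\qquad x^*=0,\qquad x_0=(3,4),\qquad\tilde x_t=x_t.$$
Then $D=5$, $\beta=1/7$ and $\gamma_1=7/25$. The points $x_0$ and $x_1=(0,7/4)$ lie on the line $-3u+4v=7$, at distance $7/5$ from the origin. Hence $\|\hat x-x^*\|/D\ge7/25$ for every $\lambda$.

1. **The square root in (3) is necessary.** Without it, the stated bounds would give a relative error of at most $S^2/\kappa$. By (9), the upper limit of this quantity as $\lambda\to0$ is at most $\gamma_1^2/\kappa<7/25$.

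2. **The constant $\gamma_k$ cannot be replaced by $\beta^k$,** as it is in their Proposition 5.3. Indeed $\beta/\kappa=16/63<7/25$. Adding vanishing noise does not help, since the distance from the origin to the line through $x_0$ and $\tilde x_1$ is continuous at $\tilde x_1=x_1$. The constant $\gamma_k$ is the one in Scieur et al. [2016, Proposition 2.1].

3. **The endpoint $s=2$ must be excluded** from their Proposition 3.6, as it is in their proof. Scale $x_0$ to zero while keeping $\bar\lambda$ fixed and large. The relative error does not change, and is close to $\|x_0+x_1\|/(2D)>0.64$. The stated limit is at most $\frac1\kappa\frac{1-\kappa}{1+\kappa}<0.5$.
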